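\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\zh}{\widehat z}
\newcommand{\muh}{\widehat\mu}

\title{Persistence along the regularization path\\ of sampled functional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized functional PCA returns the leading eigenvector of $\widehat\Sigma_n-\beta K^{-1}$, where $K$ is a kernel matrix. Amini and Wainwright suggested that a pattern which survives over a wide range of $\beta$ may well be real. We determine how long a spurious pattern survives. Each penalty level corresponds to a kernel ridge smoother. Suppose that two such smoothers have about $d$ degrees of freedom and make an angle $\theta$. If the data are pure noise, or contain only spikes below the recovery threshold, then the two estimates asymptotically coincide for $\theta\ll d^{-1/6}$ and are orthogonal for $\theta\gg d^{-1/6}$, up to logarithmic factors. For Sobolev kernels this gives a zero--one law: off the threshold, a pattern survives a small relative change in $\beta$ exactly when it is correlated with the truth. For kernels with eigenvalues $\exp(-k^\gamma)$, doubling $\beta$ erases a noise pattern if $\gamma<1/3$ and preserves it if $\gamma>1/3$. The bounds are nonasymptotic, and their proofs are self-contained.
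\end{abstract}

\section{Introduction}

Principal components of noisy curves are usually estimated with a roughness penalty \cite{RS,Sil}. The right amount of smoothing is seldom known, so it is natural to inspect the whole family of estimates. Amini and Wainwright \cite{AW} studied a penalized estimator for curves that lie in a reproducing kernel Hilbert space and are observed through $m$ linear functionals. At the end of their Section~3.2 they proposed an informal diagnostic: increase the penalty $\beta$, and regard a pattern that persists as a candidate for true structure.

It is not clear that this should work. All estimates along the path are computed from the same data, so an accident of the noise that wins at one penalty level might keep winning at the next. To interpret the diagnostic, one needs to know over what range of $\beta$ noise alone produces a stable pattern.

This paper finds that range for the leading component. The appropriate distance between two penalty levels is the Hilbert--Schmidt angle $\theta$ between two associated ridge smoothers. If they have about $d$ degrees of freedom, a spurious pattern lasts until $\theta$ reaches $d^{-1/6}$, and is then replaced by an orthogonal one. A smooth signal above the recovery threshold produces a pattern that moves much more slowly. For Sobolev kernels, the diagnostic is therefore valid even over a narrow range of $\beta$. For very smooth kernels it is misleading. With geometrically decaying eigenvalues, pure noise gives essentially the same estimate while $\beta$ is multiplied by $\exp(d^{2/3-\epsilon})$.

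Most theory for sampled functional PCA concerns the risk at one well-chosen level of smoothing; see \cite{AW} and, for recent minimax results, \cite{BPRR,YY}. Hall and Vial \cite{HV} assess features of empirical components by the bootstrap, and Chaudhuri and Marron \cite{CM} assess features of linear smoothers across bandwidths. We know of no earlier result on the joint behavior of regularized principal components at different penalty levels when noise dominates. The recovery threshold that appears below is a form of the Baik--Ben Arous--P\'ech\'e transition \cite{BBP}. It is well understood for general populations in the proportional regime \cite{BY,ZM}, and we do not claim its location as new.

The closest work is on the sensitivity of eigenvectors of random matrices. Chatterjee \cite{Cha} related this sensitivity to superconcentration. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} found the number of entries of a Wigner matrix that must be resampled to decorrelate its top eigenvector, and Wang \cite{Wang} treated sample covariance matrices. Bao et al.\ \cite{Bao} located the corresponding transition for minors of a Wigner matrix. In our problem no data are resampled or deleted, and only a deterministic term changes. For deterministic deformations of a Wigner matrix, Cipolloni et al.\ \cite{CEHK} proved decorrelation in the bulk of the spectrum. Propositions~\ref{prop:decor} and~\ref{prop:speed} below give both sides of the transition at the edge. They apply to two deterministic weightings of the same Gaussian data, which need not commute, and they depend on an effective dimension that may be polynomially smaller than both $m$ and $n$. To our knowledge they are new even when all three are proportional.

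Since $K^{-1}$ is badly conditioned and the dimensions differ in order, we argue directly and do not invoke local laws such as \cite{KY}. We use the soft edge of Batson, Spielman and Srivastava \cite{BSS}, which Srivastava and Vershynin \cite{SV} applied to covariance estimation. We control it by a moment recursion based on integration by parts, a device familiar from, for example, \cite{LS}. This locates the top eigenvalue on the Tracy--Widom scale using only positive definite resolvents. One further identity gives both level repulsion and decorrelation. Persistence follows from conditioning on the top eigenvector, as in the Kac--Rice formula.

Section~\ref{sec:setup} describes the model and the path. Section~\ref{sec:main} states the results and their consequences for particular kernels. Section~\ref{sec:rmt} proves the random matrix estimates, Section~\ref{sec:proofs} deduces the theorems, and Section~\ref{sec:disc} discusses their scope.

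\emph{Notation.} The Euclidean and operator norms are written $\|\cdot\|$, and the Hilbert--Schmidt norm $\hs{\cdot}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the constant $\kappa$ of Section~\ref{sec:main}, and in the corollaries on the assumed eigenvalue decay. We write $U\asymp V$ if $cV\le U\le CV$, and $U\lessapprox V$ if $U\le C(\log d)^CV$.

\section{Background and problem set-up}\label{sec:setup}

\subsection{The model and the regularization path}

We use the model of \cite{AW}. Let $\mathcal H$ be a reproducing kernel Hilbert space and $\Phi:\mathcal H\to\R^m$ a bounded sampling operator. The matrix $K=\Phi\Phi^*$ has eigenvalues $\muh_1\ge\dots\ge\muh_m>0$. Under time sampling, $K$ is the normalized kernel matrix of the design. Under basis truncation, it is the diagonal matrix of the first $m$ eigenvalues of the kernel. The data are $n$ independent vectors
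\[
y_i\sim N(0,\sigma^2\Sigma),\qquad \Sigma=I+\Gamma,\qquad \Gamma=\sigma^{-2}\sum_{j=1}^r s_j^2\,(\Phi f_j^*)(\Phi f_j^*)^T,
\]
where the $f_j^*\in\mathcal H$ are the true components and the $s_j$ are their strengths. Pure noise means $\Gamma=0$. With $\widehat\Sigma_n=n^{-1}\sum_iy_iy_i^T$, the \emph{regularization path} is
\[
\zh_\beta\in\arg\max_{\|v\|=1}\ v^T(\widehat\Sigma_n-\beta K^{-1})v,\qquad \beta>0 .
\]

\subsection{The smoother attached to a penalty level}

For $\lambda>0$, define the ridge smoother, its degrees of freedom, and the associated penalty by
\begin{equation}\label{eq:beta}
S_\lambda=K(K+\lambda I)^{-1},\qquad d_\lambda=\tr S_\lambda^2,\qquad
\beta(\lambda)=\sigma^2\lambda\Big(\sqrt{\frac{d_\lambda}{n}}+\frac{\tr S_\lambda}{n}\Big).
\end{equation}
The function $\beta(\lambda)$ increases strictly from zero, so we may index the path by $\lambda$. The \emph{angle} $\theta\in[0,\pi/2]$ between two levels and the \emph{effective signal-to-noise ratio} at one level are given by
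\[
\cos\theta=\frac{\tr(S_\lambda S_{\lambda'})}{\sqrt{d_\lambda d_{\lambda'}}},\qquad
\snr_\lambda=\sqrt{\frac n{d_\lambda}}\;\big\|S_\lambda^{1/2}\,\Gamma\, S_\lambda^{1/2}\big\| .
\]

\section{Main results}\label{sec:main}

Fix a level $\lambda\le\muh_1$, and write $d=d_\lambda$ and $\beta=\beta(\lambda)$. For some constant $\kappa\ge2$, we assume:
\begin{itemize}
\item[(A1)] $\tr S_t\le\kappa\,d_t$ for all $0<t\le\muh_1$;
\item[(A2)] $2\le d\le n$ and $\max\{m,n\}\le d^\kappa$.
\end{itemize}

\noindent\emph{Remarks.} Condition (A1) says that the two usual notions of degrees of freedom are comparable. It holds for all the kernels considered below. Condition (A2) places the three dimensions on a common polynomial scale. The derivative of $\lambda S_\lambda$ in $\log\lambda$ is $\lambda S_\lambda^2$, and $\tr S_\lambda^3/\tr S_\lambda^2\ge\tr S_\lambda^2/\tr S_\lambda$. Hence (A1) implies
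\begin{equation}\label{eq:bilip}
\frac1\kappa\le\frac{\partial\log\beta(\lambda)}{\partial\log\lambda}\le1 .
\end{equation}

\subsection{Spurious patterns}

The first theorem covers pure noise, and also spikes too weak to affect the estimate.

\begin{theorem}\label{thm:null}
Assume (A1), (A2), $r\le\kappa$ and $\|\Gamma\|\le\kappa$. Let $\lambda<\lambda'\le\muh_1$ satisfy $d_{\lambda'}\ge d/\kappa$, and put $\beta'=\beta(\lambda')$. If $\max\{\snr_\lambda,\snr_{\lambda'}\}\le1-1/\kappa$, then
\begin{align}
\E\,\ip{\zh_\beta}{\zh_{\beta'}}^2&\lessapprox (d^{1/6}\theta)^{-2},\label{eq:main1}\\
\E\,\big(1-\ip{\zh_\beta}{\zh_{\beta'}}^2\big)^{1/2}&\lessapprox d^{1/6}\theta+d^{-1/3}.\label{eq:main2}
\end{align}
Moreover, $\E|\ip{\zh_\beta}{w}|\lessapprox d^{-1/3}$ for every fixed unit vector $w$.
\end{theorem}

\noindent\emph{Remarks.} (a) The two bounds become trivial at the same scale $\theta=d^{-1/6}$, so together they locate the transition up to logarithmic factors. The last claim shows that the pattern is indeed spurious.

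(b) The proof gives the same bounds for Silverman's estimator \cite{Sil}, which maximizes $v^T\widehat\Sigma_nv/v^T(I+aK^{-1})v$, with $a=\lambda/(1+\sqrt{n/d_\lambda})$.

\subsubsection{Consequences for particular kernels}

Suppose that, uniformly in $k\le m$, either $\muh_k\asymp k^{-2\alpha}$ with $\alpha>1/2$, or $\muh_k\asymp\exp(-k^\gamma)$ with $0<\gamma\le1$. The first case is that of Sobolev kernels, and there we set $\gamma=0$. Define
\[
\tau_*=\begin{cases}d^{(3\gamma-1)/6},&0\le\gamma\le1/3,\\ d^{\gamma-1/3},&1/3\le\gamma\le1.\end{cases}
\]

\begin{corollary}[Lifetime of a noise pattern]\label{cor:life}
Consider pure noise along a sequence of problems with (A2), $\lambda\ge\muh_m$ and $d\to\infty$. Let $\beta'=e^\tau\beta$ with $\tau>0$, where $\tau=O(1)$ if $\gamma=0$ and $\tau=o(d^\gamma)$ otherwise. For every $\epsilon>0$, in probability,
\[
\ip{\zh_\beta}{\zh_{\beta'}}^2\to\begin{cases}1&\text{if }\tau\le\tau_*d^{-\epsilon},\\0&\text{if }\tau\ge\tau_*d^{\epsilon}.\end{cases}
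\]
In particular, $\ip{\zh_\beta}{\zh_{2\beta}}^2$ tends to $0$ if $\gamma<1/3$ and to $1$ if $\gamma>1/3$.
\end{corollary}

\begin{proof}
For $t\le\muh_1$, comparison with an integral gives $\tr S_t\asymp d_t\asymp\#\{k:\muh_k\ge t\}$. Thus (A1) holds, $\log(\lambda'/\lambda)\asymp\tau$ by \eqref{eq:bilip}, and $d_{\lambda'}\asymp d$. Let $S_k,S_k'$ be the eigenvalues of the two smoothers. Since $S_k-S_k'=(1-\lambda/\lambda')S_k(1-S_k')$,
\[
\sin^2\theta=\frac{(1-\lambda/\lambda')^2}{d_{\lambda'}}\;\min_{t\in\R}\sum_kS_k^2(1-S_k'-t)^2 .
\]
At $t=0$ the sum is at most $Cd^{1-\gamma}(1+\tau)$. For a lower bound, take a large constant $C_1$. The number of indices with $\lambda\le\muh_k\le C_1\lambda'$ is of order $d^{1-\gamma}(1+\tau)$, and the number with $\muh_k\ge(2C_1+1)\lambda'$ is of order $d$. On both groups $S_k\ge1/2$, and the values of $1-S_k'$ on the two groups are separated by $1/(2+2C_1)$. So the minimum is of order $d^{1-\gamma}(1+\tau)$, and $\theta^2\asymp d^{-\gamma}\min\{\tau,\tau^2\}$. Now apply Theorem~\ref{thm:null}.
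\end{proof}

\subsection{Real patterns}

We next consider one smooth spike:
\begin{itemize}
\item[(A3)] $\Gamma=\nu z^*z^{*T}$ with $\|z^*\|=1$ and $z^{*T}S_\lambda z^*\ge1/\kappa$.
\end{itemize}
By Jensen's inequality, the last condition holds if $\lambda\,z^{*T}K^{-1}z^*\le\kappa-1$.

\begin{theorem}\label{thm:signal}
Assume (A1)--(A3) and $\snr_\lambda\ge1+1/\kappa$. With probability at least $1-Cd^{-2/3}$,
\[
|\ip{\zh_\beta}{z^*}|\ge c\qquad\text{and}\qquad 1-\ip{\zh_\beta}{\zh_{\beta'}}^2\le C\Big(\frac{\beta'}{\beta}-1\Big)\quad\text{for all }\beta'\ge\beta .
\]
\end{theorem}

\subsubsection{Consequences for Sobolev kernels}

\begin{corollary}[A zero--one law]\label{cor:01}
Let $\muh_k\asymp k^{-2\alpha}$ with $\alpha>1/2$. Consider a sequence of problems with (A2), (A3), $\lambda\ge\muh_m$ and $d\to\infty$. Put $\beta'=(1+d^{-a})\beta$ with $0<a<1/6$ fixed.
\begin{itemize}
\item[(a)] If $\limsup\snr_\lambda<1$, then $\ip{\zh_\beta}{\zh_{\beta'}}^2\to0$ and $\ip{\zh_\beta}{z^*}^2\to0$ in probability.
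\item[(b)] If $\liminf\snr_\lambda>1$, then $\ip{\zh_\beta}{\zh_{\beta'}}^2\to1$ in probability, and $\ip{\zh_\beta}{z^*}^2$ exceeds a positive constant with probability tending to one.
\end{itemize}
\end{corollary}

\begin{proof}
In case (a), condition (A3) gives $\nu\le\kappa$ eventually. Also $\snr_{\lambda'}=(1+o(1))\snr_\lambda$, and $\theta\asymp d^{-a}$ by the preceding proof. Enlarge $\kappa$ if necessary, and apply Theorem~\ref{thm:null} in case (a) and Theorem~\ref{thm:signal} in case (b).
\end{proof}

Thus the observable overlap of two nearby estimates reveals whether the unobservable overlap with the truth vanishes.

\section{The top eigenvector of a weighted Gaussian matrix}\label{sec:rmt}

\subsection{Preliminaries}

We assume (A2), and we may take $d$ larger than any given constant. Put $L=(\log d)^2$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $d^Ce^{-cL}$. Fix $b\ge1$ with $b\asymp\sqrt{n/d}$, and put $\eta=bd^{1/3}$. Then $\eta^3\asymp nb$ and $\eta^2\asymp nd^{-1/3}$. The scales
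\[
b\ \ll\ \eta\ \ll\ \sqrt n\ \ll\ bd
\]
are separated by powers of $d$.

A \emph{filter} is a positive definite $m\times m$ matrix $M$ with
\[
\|M\|\le b,\qquad \tr M\le Cbd,\qquad |\tr M^2-n|\le Cb^2 .
\]
It satisfies $\|M\|\ge cb$ and $\tr M^3\ge(\tr M^2)^2/\tr M\ge cnb$. Let $X\in\R^{n\times m}$ be standard Gaussian with columns $x_a$, and define
\[
A=M(I+M)^{-1},\qquad T=XAX^T,\qquad \ell_*=n+\tr M .
\]
Let $\ell=\ell_1\ge\ell_2\ge\dots$ be the eigenvalues of $T$. The top one is almost surely simple; let $u$ be its unit eigenvector. Put $\delta=\ell-\ell_2$. Let $R$ be the inverse of $\ell-T$ on $u^\perp$, with $Ru=0$. Finally, set
\[
\xi=X^Tu,\qquad z=A\xi,\qquad p=\xi^TAM\xi .
\]
Primes denote the same objects for a second filter $M'$ and the same $X$. When only one filter is involved, we take it to be diagonal, with entries $M_a$. The goal of this section is to prove three propositions.

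\begin{proposition}\label{prop:edge}
For every filter, $\E|\ell-\ell_*|\le C\eta$. With overwhelming probability, $|\ell-\ell_*|\le C\sqrt{nL}$, $p\asymp nb$ and $\|z\|^2\asymp n$. For each fixed matrix $F$ with at most $m$ rows, $\|F(I+M)^{-1}\xi\|\lessapprox\hs F$ w.o.p.
\end{proposition}

\begin{proposition}\label{prop:decor}
For any two filters, $\hs{M-M'}^2\;\E\ip u{u'}^2\lessapprox nd^{-1/3}$.
\end{proposition}

\begin{proposition}\label{prop:speed}
Along a $C^1$ curve of filters, $u$ can almost surely be chosen to be $C^1$. At each point of the curve, $\E\|\dot z\|\lessapprox d^{1/6}\hs{\dot M}$.
\end{proposition}

We need three tools. The first is a standard Gaussian comparison; see \cite{DS,Han}.

\begin{lemma}\label{lem:gordon}
For any positive definite $M$ with $\tr M\le Cn$, we have $\E\ell\le\ell_*+1$, and $|\ell-\E\ell|\le C\sqrt{nL}$ w.o.p.
\end{lemma}

\begin{proof}
The number $\sqrt\ell$ is the maximum of $w^TXv$ over $\|w\|=1$ and $\|v\|^2+v^TM^{-1}v\le1$. Compare this process with $\|v\|g_1^Tw+g_2^Tv$, where $g_1,g_2$ are independent standard Gaussian vectors. The increment variance of the second process exceeds that of the first by
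\[
(\|v\|-\|\tilde v\|)^2+2(1-w^T\tilde w)(\|v\|\|\tilde v\|-v^T\tilde v)\ge0 .
\]
The Sudakov--Fernique and Cauchy--Schwarz inequalities give $\E\sqrt\ell\le\E(\|g_1\|^2+g_2^TMg_2)^{1/2}\le\sqrt{\ell_*}$. Since $\sqrt\ell$ is $1$-Lipschitz in $X$, it has variance at most one and Gaussian tails.
\end{proof}

The second tool concerns the removal of one column. Let $x(1),x(2),\dots$ be the coordinates of a vector $x$ in an eigenbasis of a symmetric matrix $T_0$ of size at most $n$, ordered by decreasing eigenvalue. Call $x$ \emph{upper regular} if
\[
x(k)^2\le L\quad\text{and}\quad\sum_{i\le k}(x(i)^2-1)\le L\sqrt k\qquad\text{for all }k .
\]
Call it \emph{regular} if these sums are also at least $-L\sqrt k$. By chi-square tail bounds, w.o.p.\ every column $x_a$ is regular for $T-A_ax_ax_a^T$. Put $\bar s=1+1/(4b)$.

\begin{lemma}\label{lem:loo}
Let $T_1=T_0+\frac\mu{1+\mu}xx^T$ with $0\le\mu\le b$. For $\zeta>\lambda_{\max}(T_1)$, put $Q=(\zeta-T_1)^{-1}$ and $Q_0=(\zeta-T_0)^{-1}$. Suppose that
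\begin{equation}\label{eq:good}
\tr Q\le\bar s,\qquad \hs Q\le 1/(4L^2b).
\end{equation}
\begin{itemize}
\item[(a)] If $x$ is upper regular, then $\|Qx\|\le2\sqrt L(1+\mu)\hs Q$ and $x^TQx\le6b$.
\item[(b)] If $x$ is regular, then $|x^TQ_0x-\tr Q|\le2L^2\hs Q$, and for some $\vartheta\in[0,2]$,
\[
\frac\mu{1+\mu}\,x^TQx=\mu+\vartheta\,\mu(1+\mu)(x^TQ_0x-1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By interlacing, $\hs{Q_0}\le\hs Q$ and $0\le\tr Q-\tr Q_0\le\|Q\|$. Let $q_1\ge q_2\ge\dots$ be the eigenvalues of $Q_0$, and let $w=x^TQ_0x$. For upper regular $x$, summation by parts gives
\[
w-\tr Q_0\le L\sum_kq_k(\sqrt k-\sqrt{k-1})\le L^2\hs{Q_0}.
\]
For regular $x$ the same bound holds in absolute value. In either case $w\le1+1/(2b)$, so $\vartheta=(1-\mu(w-1))^{-1}$ lies in $[0,2]$. The Sherman--Morrison formula gives $Qx=\vartheta(1+\mu)Q_0x$, and the claims follow.
\end{proof}

The third tool is the conditional law of $X$ given its top eigenvector. Give $u$ a random sign, and let $O_u$ be an orthogonal matrix with first row $u^T$. The first row of $O_uX$ is $\xi^T$. Denote the remaining rows by $X_\perp$, and put $T_\perp=X_\perp AX_\perp^T$. Note that $\ell=\xi^TA\xi$ and $z$ are functions of $\xi$.

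\begin{lemma}\label{lem:cond}
Given $\xi$, the matrix $X_\perp$ lies in the subspace $\{X_\perp z=0\}$, where its density is proportional to
\[
\exp(-\hs{X_\perp}^2/2)\,\det(\ell-T_\perp)\,\mathbf 1\{T_\perp\prec\ell\}.
\]
Consequently $\mathbb P(\delta\le t\ell)\le(mnt)^2$ for all $t>0$, and $\E\delta^{-3/2}\le d^C$.
\end{lemma}

\begin{proof}
Use $(u,\xi,X_\perp)$ as local coordinates for $X$. By rotation invariance it suffices to compute the Jacobian at $u=e_1$. The set $\{u=e_1\}$ is locally the zero set of the last $n-1$ entries of $Te_1$, which form the vector $X_\perp A\xi$. A rotation that moves $u$ by $du$ changes these entries by $(\ell-T_\perp)du$. Hence Lebesgue measure equals $\|z\|^{1-n}\det(\ell-T_\perp)\,du\,d\xi\,dX_\perp$. This gives the density.

Now condition also on the direction of $X_\perp$, and put $k=(m-1)(n-1)$. The density of $v=\ell_2/\ell$ is $v^{k/2-1}(1-v)$ times a decreasing function. So $v$ is stochastically smaller than a $\mathrm{Beta}(k/2,2)$ variable, which gives the tail bound. The moment bound follows from H\"older's inequality and $\ell\ge\max_aA_a\|x_a\|^2$.
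\end{proof}

We use two consequences of Lemma~\ref{lem:cond} without further comment. First, consider a random variable bounded by $(d+\hs X)^C(1+1/\delta+1/\delta')$. By H\"older's inequality, its expectation on the complement of an overwhelming event is smaller than any power of $1/d$. For such variables, bounds valid w.o.p.\ may be inserted into expectations.

Second, $\ell$ almost surely stays simple along a fixed $C^1$ curve of filters, and along almost every line in the space of $X$ parallel to a coordinate axis. Indeed, on bounded sets a zero of $\delta$ forces $\delta=O(t)$ at one of $O(1/t)$ grid points, and this has probability $O(t)$. Thus $uu^T$ is absolutely continuous on almost all such lines and has an integrable gradient. Gaussian integration by parts therefore applies to it.

\subsection{Proof of Proposition~\ref{prop:edge}}

For $0<s\le\bar s$, define the \emph{soft edge} $\zeta=\zeta(s)>\ell$ by $\tr(\zeta-T)^{-1}=s$. Put $Q=(\zeta-T)^{-1}$ and $\chi=1/\hs Q$. Then $\partial\zeta/\partial s=-\chi^2$. Since $T\succeq0$, we have $Q\succeq1/\zeta$ and $\zeta\ge n/s$. Therefore
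\begin{equation}\label{eq:hs}
\hs Q^2=\frac s\zeta+\tr\Big[Q\Big(Q-\frac1\zeta\Big)\Big]\le\frac2n+\frac1{\zeta-\ell}\Big(s-1+\frac{\zeta-n}n\Big).
\end{equation}
Combined with Lemma~\ref{lem:gordon}, this shows that w.o.p.
\begin{equation}\label{eq:far}
s\le1\ \text{ and }\ \zeta(s)\ge\ell_*+c\,bd\quad\Longrightarrow\quad\hs Q^2\le C/n .
\end{equation}
Write $h=s-1$ and $b_h=b/(1+|h|b)$. Let $\Delta(s)=c_0h^2nb_h$, where $c_0$ is a small constant.

\begin{lemma}\label{lem:soft}
There is a random variable $J\ge0$ with $\E J\le C\eta$ such that
\begin{equation}\label{eq:J}
\zeta(s)\ge\ell_*+\Delta(\min\{s,1\})-2\eta-J\qquad\text{for all }0<s\le\bar s .
\end{equation}
Moreover, $\zeta(\bar s)\le\ell+CL^2b$ w.o.p.
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} Fix $s$. Put $W=A(I-sA)^{-1}=M(I-hM)^{-1}$, so that $\|W\|\le2b_h$. The deterministic counterpart of $\zeta$ is $\zeta_0=n/s+\tr W$. For small $c_0$,
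\begin{equation}\label{eq:zeta0}
\zeta_0-\ell_*=h(\tr M^2-n)+h^2\Big(\frac ns+\sum_a\frac{M_a^3}{1-hM_a}\Big)\ge2\Delta(s)-\frac\eta2 .
\end{equation}
Here the quadratic term is at least $ch^2nb_h$. The linear term is $O(b)$ if $|h|\le1/b$, and is negligible against the quadratic term otherwise.

Under a variation of $T$ with $s$ fixed, $d\zeta=\chi^2\tr(Q^2dT)$ and $dQ=Q(dT-d\zeta)Q$. The divergence of $x_a\mapsto Qx_a$ is therefore
\[
s+sA_a\,x_a^TQx_a+A_a\,x_a^T(Q^2-2\chi^2Q^4)x_a .
\]
Consider the vector field $V=QXW$, and put $T_W=XAWX^T\succeq0$. Using $W(I-sA)=A$ and $\tr(QT)=s\zeta-n$, we obtain
\[
\tr(X^TV)-\operatorname{div}V=s(\zeta-\zeta_0)-\tr\big[T_W(Q^2-2\chi^2Q^4)\big].
\]
For a Lipschitz function $\phi\ge0$ of $X$ with compact support, integration by parts now gives
\begin{equation}\label{eq:stein}
s\,\E[(\zeta_0-\zeta)\phi]\le\E\big[2\|T_W\|\chi^{-2}\phi+|\partial_V\phi|\big].
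\end{equation}
Since $\partial_VT=QT_W+T_WQ$, both $|\partial_V\zeta|$ and $|\partial_V\chi|$ are at most $4\|T_W\|/\chi$.

\emph{Step 2: moments.} Let $\psi=\psi_s(\zeta)$ equal one for $\zeta\le\ell_*+\Delta(s)-2\eta$, vanish for $\zeta\ge\ell_*+\Delta(s)-\eta$, and be linear in between. On its support, $n/s\le\zeta\le Cn$. There we have $s\ge c$ and $\|T_W\|\le Cnb_h$, and $\zeta_0-\zeta\ge\Delta(s)+\eta/2$ by \eqref{eq:zeta0}. Taking $\phi=(\psi\chi)^{2k}$ in \eqref{eq:stein}, for an integer $k\ge1$, yields
\[
\E(\psi\chi)^{2k}\le Ck\min\{h^{-2},\eta^2\}\;\E\big[(\psi\chi)^{2k-2}+\eta^{-1}(\psi\chi)^{2k-1}\big].
\]
H\"older's inequality turns this into a quadratic inequality for the $L^{2k}$ norm, whence
\begin{equation}\label{eq:mom}
\|\psi\chi\|_{L^{2k}}\le Ck\min\{|h|^{-1},\eta\}.
\end{equation}
Define $J=\int_0^{\bar s}\psi^2\chi^2\,ds$. The case $k=1$ gives $\E J\le C\eta$.

Fix $s$, and let $t=\ell_*+\Delta(\min\{s,1\})-2\eta$. For $s'\le s$, the inequality $\zeta(s')\le t$ implies $\psi_{s'}=1$. Since $\zeta$ decreases from infinity at rate $\chi^2$, it follows that $t-\zeta(s)\le J$. This is \eqref{eq:J}.

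\emph{Step 3: the level $\bar s$.} Note that $\Delta(\bar s)\asymp bd$. Work on the overwhelming event where \eqref{eq:far} holds and all columns are regular. Suppose that $\zeta(1)\ge\ell_*+\Delta(\bar s)/2$. Then Lemma~\ref{lem:loo}(b) applies at $s=1$, and summing it over the columns gives
\[
\zeta(1)-n=\tr(QT)=\tr M+O(L^2\sqrt n),
\]
a contradiction. Thus w.o.p.\ $\zeta(\bar s)\le\ell_*+\Delta(\bar s)/2$, so $\psi_{\bar s}=1$. By \eqref{eq:mom} with $k=\lceil L\rceil$, we get $\chi(\bar s)\le CLb$ w.o.p. Now \eqref{eq:hs} reads
\[
\frac c{L^2b^2}\le\frac2n+\frac C{b\,(\zeta(\bar s)-\ell)},
\]
which gives the last claim.
\end{proof}

The two parts of Lemma~\ref{lem:soft} imply $\E(\ell_*-\ell)_+\le C\eta$. Together with Lemma~\ref{lem:gordon}, this proves both assertions of Proposition~\ref{prop:edge} about $\ell$.

Next, $p\le b\ell$ and $p/(1+b)\le\|z\|^2\le\ell$, so it suffices to bound $p$ from below. Put $\bar M=M-M^3/(2b^2)\succeq M/2$ and $\bar A=\bar M(I+\bar M)^{-1}$. Then $A-\bar A\preceq AM/b^2$. Applying Lemma~\ref{lem:gordon} to $\bar M$, we find that w.o.p.
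\[
\frac p{b^2}\ge\ell-\lambda_{\max}(X\bar AX^T)\ge\frac{\tr M^3}{2b^2}-C\sqrt{nL}\ge\frac{cn}b .
\]

Finally, put $\varepsilon=L^5b\le\eta$, and define
\[
G=(\ell+\varepsilon-T)^{-1},\qquad H=(\ell+\eta-T)^{-1}\preceq G .
\]
By Lemma~\ref{lem:soft} and \eqref{eq:hs}, w.o.p.\ $\tr G\le\bar s$ and $\hs G^2\le C/(L^5b^2)$. Hence w.o.p.
\begin{equation}\label{eq:GH}
G\text{ and }H\text{ satisfy \eqref{eq:good}},\qquad\text{and}\qquad\varepsilon\hs G\lessapprox1 .
\end{equation}
Lemma~\ref{lem:loo}(a) then gives $|\xi_a|\le\varepsilon\|Gx_a\|\lessapprox1+M_a$ for all $a$. Changing the sign of $x_a$ leaves $T$ fixed and changes the sign of $\xi_a$. So the signs of the $\xi_a$ are independent and symmetric given their absolute values. Hoeffding's inequality, applied to each row of $F$, completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:decor}}

Put $q=\ip u{u'}$, $B=XAMX^T$ and $\tilde B=XA'MX^T$. Since $M=(I+M)A$, we have $\|B\|\le b\ell$ and $\|\tilde B\|\le2b\sqrt{\ell\ell'}$. Both norms are at most $C\eta^3$ w.o.p.

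\begin{lemma}\label{lem:two}
For any two filters, $\E\big[q^2(\ell-\tr M-\tr(R'\tilde B))\big]=\E\,\mathcal E$, where
\[
\mathcal E=(\tr R-1)\,q\,u^TBu'+u'^TRBu'+q\,u^TR'(\tilde B+\tilde B^T)u'+(u^TR'u)(u'^T\tilde Bu').
\]
\end{lemma}

\begin{proof}
The vector field $V=q\,u(M\xi')^T$ does not depend on the signs of $u$ and $u'$. Since $M=A+AM$,
\[
\tr(X^TV)=q\,\xi^TM\xi'=\ell q^2+q\,u^TBu'.
\]
First-order perturbation theory gives $du=R\,dT\,u$. It follows that $\sum_i\partial u_i/\partial X_{ia}=(A\xi)_a\tr R$. If $\partial_a$ denotes differentiation in the direction $ue_a^T$, then
\[
\partial_au=RXAe_a,\qquad\partial_au'=R'\big((A'\xi')_a\,u+qXA'e_a\big),\qquad\partial_a\xi'=qe_a+X^T\partial_au'.
\]
Therefore
\begin{align*}
\operatorname{div}V&=q\,u^TBu'\,\tr R+\sum_a\partial_a\big[q(M\xi')_a\big]\\
&=q\,u^TBu'+q^2\tr M+q^2\tr(R'\tilde B)+\mathcal E .
\end{align*}
The claim is the identity $\E\tr(X^TV)=\E\operatorname{div}V$.
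\end{proof}

Taking the two filters equal yields level repulsion at the scale $\eta$.

\begin{lemma}\label{lem:gap}
Let $\|\cdot\|_1$ denote the trace norm. For every filter,
\[
\E\big[\hs R+|\tr R-1|+\hs H+|\tr H-1|+\|R-H\|_1\big]\lessapprox1/\eta .
\]
\end{lemma}

\begin{proof}
The matrix $R-H+uu^T/\eta$ is positive semidefinite. Its trace is $N/\eta$, where
\[
N=\sum_{j\ge2}\frac{\eta^2}{(\ell-\ell_j)(\ell-\ell_j+\eta)} .
\]
Thus $\eta\|R-H\|_1=1+N$ and $\eta^2\hs H^2\le1+N$. Put $U=\eta(\tr H-1)$. It suffices to show that $\E[N+|U|]\lessapprox1$.

If $U<0$, apply \eqref{eq:J} at $s=\tr H$, where $\zeta(s)=\ell+\eta$. This gives
\[
c\eta\,\frac{U^2}{1+|U|}\le\Delta(s)\le|\ell-\ell_*|+3\eta+J .
\]
Hence the negative part of $U$ satisfies $\E U_-\le C$.

Lemma~\ref{lem:two} with $M'=M$, together with Lemma~\ref{lem:gordon}, gives
\begin{equation}\label{eq:one}
\E\big[(\tr R-1)p+\tr(RB)-n\big]=\E\ell-\ell_*\le1 .
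\end{equation}
Here $\tr R-1=(U+N-1)/\eta$. Also $\tr(RB)\ge\tr(HB)-p/\eta$, because $B\succeq0$. By \eqref{eq:GH} and Lemma~\ref{lem:loo}(b), w.o.p.
\[
\tr(HB)=\sum_aM_aA_a\,x_a^THx_a\ge\tr M^2-C\eta^2\big(U_-+L^2\sqrt{1+N}\big).
\]
Insert these bounds and $p\asymp\eta^3$ into \eqref{eq:one}, and divide by $\eta^2$. The result is
\[
\E[N+U_+]\le C+CL^2\sqrt{1+\E N}.
\]
Since $\E N<\infty$ by Lemma~\ref{lem:cond}, we conclude that $\E[N+U_+]\le CL^4$.
\end{proof}

Lemma~\ref{lem:gap} implies $\E|\mathcal E|\lessapprox\eta^2$ and $\E|\tr((R'-H')\tilde B)|\lessapprox\eta^2$. To evaluate $\tr(H'\tilde B)$, choose coordinates in which $M'$ is diagonal. Then
\[
\tr(H'\tilde B)=\sum_aM_{aa}A'_a\,x_a^TH'x_a+\sum_{a<k}M_{ak}(A'_a+A'_k)\,x_a^TH'x_k .
\]
We have $\sum_aM_{aa}M_a'(1+M_a')\le Cnb$. By Lemmas~\ref{lem:loo}(b) and~\ref{lem:gap}, the first sum therefore differs from $\tr(MM')$ by $\lessapprox\eta^2$ in $L^1$.

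For the second sum, average over sign changes of the columns, which leave $H'$ fixed. Its expected absolute value is at most $2\,\E\big(\sum_{a<k}M_{ak}^2(x_a^TH'x_k)^2\big)^{1/2}$. By Lemma~\ref{lem:loo}(a) and the Cauchy--Schwarz inequality, $|x_a^TH'x_k|\le6b$ w.o.p. So this expectation is at most $Cb\sqrt n\le C\eta^2$.

Lemma~\ref{lem:two} and Proposition~\ref{prop:edge} now give $(n-\tr(MM'))\,\E q^2\lessapprox\eta^2$. Since $n-\tr(MM')=\frac12\hs{M-M'}^2+O(b^2)$, the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:speed}}

Differentiability follows from the remarks after Lemma~\ref{lem:cond}. By linearity we may assume $\hs{\dot M}=1$. Put $g=\dot A\xi$, where $\dot A=(I+M)^{-1}\dot M(I+M)^{-1}$. Proposition~\ref{prop:edge} gives $\|g\|\le\|(I+M)g\|\lessapprox1$ w.o.p. We have
\[
\dot u=RXg,\qquad \dot z=g+AX^T\dot u,\qquad\|\dot z\|\le\|g\|+\sqrt\ell\,\|\dot u\| .
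\]
Since $\sqrt n/\eta\asymp d^{1/6}$, it remains to prove that $\E\|\dot u\|\lessapprox1/\eta$.

Condition on $\xi$ as in Lemma~\ref{lem:cond}, and identify $R$ with $(\ell-T_\perp)^{-1}$. Let $f_1,\dots,f_{m-1}$ be an orthonormal eigenbasis of the compression of $A$ to $z^\perp$. Write its eigenvalues as $\mu_a/(1+\mu_a)$, where $0\le\mu_a\le b$. With $\tilde x_a=X_\perp f_a$,
\[
T_\perp=\sum_a\frac{\mu_a}{1+\mu_a}\tilde x_a\tilde x_a^T,\qquad\|\dot u\|=\Big\|\sum_a\ip{f_a}gR\tilde x_a\Big\| .
\]
Sign changes of the $\tilde x_a$ preserve both their conditional law and $R$. Hence
\begin{equation}\label{eq:signs}
\E\|\dot u\|\le\E\Big(\sum_a\ip{f_a}g^2\|R\tilde x_a\|^2\Big)^{1/2}.
\end{equation}

Let $T_a$ be $T_\perp$ with its $a$th term removed. Given $\xi$ and the other columns, the law of $\tilde x_a$ is the standard Gaussian law weighted by
\[
\Big(1-\frac{\mu_a}{1+\mu_a}\,\tilde x_a^T(\ell-T_a)^{-1}\tilde x_a\Big)_+ .
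\]
In an eigenbasis of $T_a$, this weight is a decreasing function of the squared coordinates. So is the indicator of upper regularity. By Harris's inequality \cite{Har}, two decreasing functions of independent variables are nonnegatively correlated. Thus all the $\tilde x_a$ are upper regular w.o.p.

Let $G_\perp=(\ell+\varepsilon-T_\perp)^{-1}$, so that $\hs{G_\perp}\le\min\{\hs R,\hs G\}$. By \eqref{eq:GH} and Lemma~\ref{lem:loo}(a), w.o.p.
\[
\|R\tilde x_a\|\le\Big(1+\frac\varepsilon\delta\Big)\|G_\perp\tilde x_a\|\lessapprox(1+\mu_a)\Big(\hs R+\frac{\varepsilon\hs G}\delta\Big)\lessapprox(1+\mu_a)\hs R .
\]
So the integrand in \eqref{eq:signs} is $\lessapprox\hs R\|w\|$, where $w=\sum_a(1+\mu_a)\ip{f_a}gf_a$.

The vector $w$ is orthogonal to $z$, and $(I-A)w-g$ is a multiple of $z$. Since $(I-A)^{-1}=I+M$ and $z^TM\xi=p$, this means that
\[
w=(I+M)g-\frac{z^T(I+M)g}{p}\,M\xi .
\]
Now $\|z\|^2\le\ell$ and $\|M\xi\|^2\le2bp$. Hence $\|w\|\le(1+\sqrt{2b\ell/p})\|(I+M)g\|\lessapprox1$ w.o.p. Lemma~\ref{lem:gap} finishes the proof. \qed

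\section{Proofs of the main results}\label{sec:proofs}

\subsection{Preliminaries}

By scaling, take $\sigma=1$. Write the data matrix as $Y=X\Sigma^{1/2}$. At level $\lambda$, define
\[
b_\lambda=\sqrt{n/d_\lambda},\qquad M^0=b_\lambda S_\lambda,\qquad A^0=M^0(I+M^0)^{-1},\qquad\ell^0_*=n+\tr M^0 .
\]
Then $\tr(M^0)^2=n$. The definition \eqref{eq:beta} of $\beta(\lambda)$ was chosen so that
\begin{equation}\label{eq:pencil}
\ell_*^0\,(A^0)^{-1}=\omega I+n\beta(\lambda)K^{-1},\qquad\omega=\ell_*^0(1+1/b_\lambda).
\end{equation}
Put $A=\Sigma^{1/2}A^0\Sigma^{1/2}$. Let $(\ell,u)$ be the top eigenpair of $T=XAX^T=YA^0Y^T$, and let
\[
v_\lambda=A^0Y^Tu=\Sigma^{-1/2}z .
\]
The matrix $Y^TY-\ell(A^0)^{-1}$ is negative semidefinite. When $\ell$ is simple, its kernel is spanned by $v_\lambda$. By \eqref{eq:pencil},
\begin{equation}\label{eq:random}
v_\lambda\ \text{ is proportional to }\ \zh_{\widehat\beta(\lambda)},\qquad\text{where }\ \widehat\beta(\lambda)=\beta(\lambda)\,\ell/\ell_*^0 .
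\end{equation}
We also write $\lambda_\pm=\lambda\exp(\pm L/\sqrt n)$. Condition (A1) and \eqref{eq:bilip} extend to levels up to $2\muh_1$, with $4\kappa$ in place of $\kappa$.

\subsection{Proof of Theorem~\ref{thm:null}}

\emph{Step 1: the filters.} Since $\|(M^0)^{1/2}\Gamma(M^0)^{1/2}\|=\snr_\lambda\le1-1/\kappa$, we have $A=M(I+M)^{-1}$ with
\[
M=\Sigma^{1/2}\big((M^0)^{-1}-\Gamma\big)^{-1}\Sigma^{1/2},\qquad\|M\|\le Cb_\lambda .
\]
The difference $M-M^0$ has rank at most $3r$, so its trace norm is at most $Cb_\lambda$. Take $b$ to be a large constant multiple of $b_\lambda$. Then $M$ and its counterpart $M'$ at level $\lambda'$ are filters, and
\begin{equation}\label{eq:dist}
\hs{M-M'}=2\sqrt n\sin(\theta/2)+O(b).
\end{equation}
By Proposition~\ref{prop:edge}, $\|v_\lambda\|\asymp\|v_{\lambda'}\|\asymp\sqrt n$ w.o.p. Let $\bar v_\lambda,\bar v_{\lambda'}$ be the corresponding unit vectors.

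\emph{Step 2: removing the random penalty.} Let a dot denote differentiation in $\log\lambda$. We have $\pm\dot M^0\preceq M^0$, so $\snr$ changes by a factor $1+o(1)$ on $[\lambda_-,\lambda_+]$, and $M$ remains a filter there. On this interval $(M^0)^{-1}\preceq C((M^0)^{-1}-\Gamma)$. It follows that $\pm\dot M\preceq CM$, and hence $\hs{\dot M}\le C\sqrt n$.

At both endpoints, $\ell/\ell_*^0=1+O(\sqrt{L/n})$ w.o.p. By \eqref{eq:bilip}, then, $\widehat\beta(\lambda_-)<\beta<\widehat\beta(\lambda_+)$. By continuity and \eqref{eq:random}, $\zh_\beta$ is proportional to $v_t$ for some $t\in[\lambda_-,\lambda_+]$. Proposition~\ref{prop:speed} bounds the expected length of the curve $v_t$ over this interval by $\lessapprox d^{1/6}$. Therefore
\[
\E\min_\pm\|\zh_\beta\pm\bar v_\lambda\|\lessapprox d^{1/6}n^{-1/2}\le d^{-1/3}.
\]
The same holds at level $\lambda'$. So it suffices to prove the three claims for $\bar v_\lambda$ and $\bar v_{\lambda'}$.

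\emph{Step 3: decorrelation.} Put $a=\lambda/(1+b_\lambda)$ and $D=(I+aK^{-1})^{-1}=(1+1/b_\lambda)A^0$. Let $\rho=(1+1/b_\lambda)\ell$ be the top eigenvalue of $YDY^T$. Define $a',D',\rho'$ likewise, and note that $a<a'$. The identity $(a'-a)DD'=a'D'-aD$ gives
\[
u^TYDD'Y^Tu'=\frac{a'\rho'-a\rho}{a'-a}\,\ip u{u'} .
\]
Since $aD\preceq a'D'$ and $D'\preceq D$, the fraction lies in $[0,\rho]$. Hence $|\ip{\bar v_\lambda}{\bar v_{\lambda'}}|\le C|\ip u{u'}|$ w.o.p. The bound \eqref{eq:main1} is trivial for $\theta\le d^{-1/6}$. Otherwise it follows from Proposition~\ref{prop:decor} and \eqref{eq:dist}.

\emph{Step 4: persistence.} For $t\in[0,1]$, rescale $(1-t)M+tM'$ to have Hilbert--Schmidt norm $(1-t)\hs M+t\hs{M'}$. Because $\tr(MM')\ge0$, the scaling factor lies in $[1,\sqrt2]$. We obtain a curve of filters from $M$ to $M'$, of length at most $C\hs{M-M'}$. Proposition~\ref{prop:speed} and \eqref{eq:dist} give
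\[
\E\min_\pm\|v_\lambda\pm v_{\lambda'}\|\lessapprox\sqrt n\,(d^{1/6}\theta+d^{-1/3}),
\]
which implies \eqref{eq:main2}.

Finally, Proposition~\ref{prop:edge} with $F=w^T\Sigma^{-1/2}M$ shows that $|\ip{\bar v_\lambda}w|\lessapprox b/\sqrt n\asymp d^{-1/2}$ w.o.p. \qed

\subsection{Proof of Theorem~\ref{thm:signal}}

Take $b=b_\lambda$, so that $M^0$ is a filter. By (A3), $\nu n\asymp\snr_\lambda\,bd$. Put
\[
P=Y^TY-n\beta K^{-1},\qquad P_0=X^TX-n\beta K^{-1}.
\]

\emph{Step 1: the noise.} At any fixed level within a constant factor of $\lambda$, Lemma~\ref{lem:gordon} gives $X^TX\preceq(1+C\sqrt{L/n})\,\ell_*^0(A^0)^{-1}$ w.o.p. Apply this at $\lambda_-$, and at the level whose penalty is $\beta/8$. By \eqref{eq:bilip} and \eqref{eq:pencil}, w.o.p.
\begin{equation}\label{eq:noise}
\lambda_{\max}(P_0)\le\omega+CL\sqrt n,\qquad X^TX\preceq(n+Cbd)I+\tfrac14n\beta K^{-1}.
\end{equation}

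\emph{Step 2: an outlier.} Order the eigenvalues of $A$ and $A^0$ decreasingly. Then $A_a\ge A^0_a$ for all $a$. Choose $w$ with $w^T(M^0)^{-1}w=1$ and $w^T\Gamma w=\snr_\lambda$. Since $\|w\|^2\le b$,
\[
A_1\ge\frac{w^T\Sigma w}{w^T(A^0)^{-1}w}\ge1+\frac{\snr_\lambda-1}{2b}.
\]
Write $T=\sum_aA_ax_ax_a^T$, with the columns of $X$ taken in an eigenbasis of $A$. We claim that, with probability at least $1-Cd^{-2/3}$,
\begin{equation}\label{eq:outlier}
\ell\ge\ell_*^0+c\nu n .
\end{equation}
If $\snr_\lambda$ exceeds a large constant, this follows from $\ell\ge A_1\|x_1\|^2$.

Otherwise $\nu n\asymp bd$. Let $\zeta$ be the soft edge of $\sum_aA_a^0x_ax_a^T$ at $s=1-1/(8\kappa b)$. By \eqref{eq:J} and Markov's inequality, $\zeta\ge\ell_*^0+c\,bd$ with the stated probability. Put $T_0=\sum_{a\ge2}A_a^0x_ax_a^T$. By \eqref{eq:far} and Lemma~\ref{lem:loo}(b),
\[
x_1^T(\zeta-T_0)^{-1}x_1\ge1-\frac1{4\kappa b}\ge\frac1{A_1}.
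\]
Hence $\ell\ge\lambda_{\max}(T_0+A_1x_1x_1^T)\ge\zeta$, which proves \eqref{eq:outlier}.

Evaluate the Rayleigh quotient of $P$ at $v_\lambda$, using \eqref{eq:pencil} and $(A^0)^{-1}\succeq I$. This gives $\lambda_{\max}(P)\ge\omega+\ell-\ell_*^0\ge n$. With \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:gap}
\lambda_{\max}(P)-\lambda_{\max}(P_0)\ge c\nu n .
\end{equation}
The quadratic forms of $P$ and $P_0$ agree on $(z^*)^\perp$. So the top spectral gap of $P$ is also at least $c\nu n$.

\emph{Step 3: conclusion.} Write $v=\zh_\beta$ and $\pi=n\beta\,v^TK^{-1}v$. Put $t=(\sqrt{1+\nu}-1)\|Xz^*\|$, which is at most $2\sqrt n\min\{\nu,\sqrt\nu\}$ w.o.p. Then
\[
\|Yv\|\le\|Xv\|+t\,|\ip v{z^*}|,\qquad\|Xv\|^2\le n+Cbd+\pi/4,
\]
the second inequality coming from \eqref{eq:noise}. It follows that $n+\pi\le\|Yv\|^2\le n+C\nu n+\pi/2$, so $\pi\le C\nu n$. By \eqref{eq:gap},
\[
c\nu n\le\|Yv\|^2-\|Xv\|^2\le(2t\|Xv\|+t^2)\,|\ip v{z^*}|\le C\nu n\,|\ip v{z^*}| .
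\]
This is the first claim. For the second, let $v'=\zh_{\beta'}$ with $\beta'\ge\beta$. The spectral gap of $P$ and the optimality of $v'$ give
\[
c\nu n\,(1-\ip v{v'}^2)\le v^TPv-v'^TPv'\le n(\beta'-\beta)\,v^TK^{-1}v=\Big(\frac{\beta'}\beta-1\Big)\pi .
\]
Since $\pi\le C\nu n$, the proof is complete. \qed

\section{Discussion}\label{sec:disc}

We have shown that a spurious leading component lasts until the associated smoother has turned through an angle of about $d^{-1/6}$. Up to logarithmic factors, the corresponding ranges of $\log\beta$ are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
Eigenvalues of $K$ & Range of $\log\beta$ & Noise survives doubling $\beta$\\
\hline
$k^{-2\alpha}$ & $d^{-1/6}$ & no\\
$\exp(-k^\gamma)$, $\ 0<\gamma<1/3$ & $d^{(3\gamma-1)/6}$ & no\\
$\exp(-k^\gamma)$, $\ 1/3<\gamma\le1$ & $d^{\gamma-1/3}$ & yes\\
\hline
\end{tabular}
\end{center}

\noindent A range of penalties should therefore be judged by $d^{1/6}\theta$, and not by the ratio of its endpoints. This quantity can be computed from $K$, $n$ and $\sigma$ before any data are seen.

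The results have limits. They concern the leading component under Gaussian noise, and the logarithmic factors leave the case $\gamma=1/3$ undecided. They are informative only when $d$ is large, and since $d^{1/6}$ grows slowly, a practical cutoff should be calibrated by simulating pure noise. Some restriction on $d$ is unavoidable. If $\muh_1$ is simple, then $\zh_\beta$ converges to the top eigenvector of $K$ as $\beta\to\infty$, whatever the data, so persistence at that end of the path is no evidence of signal. It remains open to describe the limiting process inside the window $\theta\asymp d^{-1/6}$, and to treat higher components and the regime $n\ll d$.

\end{document}
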